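# The Easiest Mixed Unitary Channels to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which set of $r$ known $n$-qubit unitaries makes the weights of a mixed unitary channel easiest to learn. With $m=O(n)$ ancilla qubits and $2\le r\le16^{n-1}$, the smallest possible asymptotic sample complexity at mean-square error $\varepsilon^2$ is
$$\Theta\Big(\max\Big\{1,\ \frac r{2^{n+m}},\ \frac{r^2}{16^n}\Big\}\,\varepsilon^{-2}\Big).$$
The lower bound allows unlimited concatenation and adaptivity between measurements. One explicit set of controlled-Pauli gates attains it for all these $m$, using neither. The value of an ancilla to the best model therefore peaks at the Pauli rank $4^n$ and disappears at rank $8^n$. More ancillas reduce the quadratic term by at most a factor $O(\sqrt{1+m/n})$, for all $m\le2^{n/2}$, and this factor is attained at the highest rank.

## 1 Introduction

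A noise model is useful only if its parameters can be measured. A mixed unitary model consists of a *dictionary* $\mathcal U=(U_1,\dots,U_r)$ of known $n$-qubit unitaries and an unknown probability vector $\theta$:
$$\Lambda_\theta(\rho)=\sum_{a=1}^r\theta_aU_a\rho U_a^\dagger .\tag{1}$$
Following Tu and Jiang [1], we call the number $r$ of unitaries the *rank*. It can exceed the Kraus rank. Since a channel has about $16^n$ parameters, the weights can remain identifiable far beyond $r=4^n$.

For the Pauli dictionary, efficient protocols and the advantage of ancillas are well understood [2, 3]. Tu and Jiang considered arbitrary dictionaries. With $m$ ancilla qubits and $k$ concatenated uses per measurement, they showed that $\Omega(r/(k2^{n+m}\varepsilon^2))$ samples are needed. They also gave an $O(1/\varepsilon^2)$ protocol for $4^n$ Haar-random unitaries and $n$ ancillas. Their bound suggests that each doubling of the rank can be paid for with one more ancilla qubit.

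The dictionary is the modeller's choice. We therefore ask: *among all dictionaries of rank $r$, which is easiest to learn, and how many ancillas does it need?* Write $C^*(r,n,m)/\varepsilon^2$ for the smallest asymptotic sample complexity of any such dictionary. We prove that
$$C^*(r,n,m)=\Theta\Big(\max\Big\{1,\frac r{2^{n+m}},\frac{r^2}{16^n}\Big\}\Big)\qquad\text{for }m=O(n).\tag{2}$$
There are four regimes. The table gives the costs up to constant factors.

| Rank | No ancilla | $n$ ancillas | Ancillas that help |
|---|---|---|---|
| $r\le2^n$ | $1$ | $1$ | $0$ |
| $2^n\le r\le4^n$ | $r/2^n$ | $1$ | $\log r-n$ |
| $4^n\le r\le8^n$ | $r/2^n$ | $r^2/16^n$ | $3n-\log r$ |
| $8^n\le r\le16^{n-1}$ | $r^2/16^n$ | $r^2/16^n$ | $0$ |

Beyond the Pauli rank, each doubling of $r$ *removes* one useful ancilla qubit. The linear rate of [1] is attainable up to rank $2^{3n-m}$, and no dictionary attains it much further. From rank $8^n$ onwards, our dictionary without ancillas is as easy, up to a constant, as any dictionary with $O(n)$ ancillas.

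Earlier work treats estimation for a given quantum mixture [4], Fisher-information bounds for a given protocol [5], and other channel-learning tasks with restricted access [6, 7]. To our knowledge, the minimization over dictionaries has not been studied.

The closest lower bounds concern states. With one use per measurement, our quadratic term is a version of the Gill–Massar bound [8]. Measuring at most $t$ independent copies jointly is known to save at most a factor $O(\sqrt t)$ in tomography [9, 10, 11]. Those results limit the number of copies, whereas a concatenating learner may use the channel arbitrarily often on the same qubits, with correlated inputs. Our main technical result is a square-root law in terms of the *number of qubits*. It holds for every dictionary and every concatenation length, and it loses no logarithmic factor.

As in [1], the lower bounds concern the limit $\varepsilon\to0$. They do not cover an unlimited record of mid-circuit measurements. After fixing notation, we express the Fisher information through the environment of the channel, prove the lower bound, and construct the optimal dictionary.

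## 2 Notation

- $D=2^n$: dimension of the channel.
- $d=2^{n+m}$: dimension of the learner's register.
- $t=1+m/n=\ln d/\ln D$.
- $u=\mathbf 1/r$: the uniform weights. The tangent space of the simplex is $\mathbf 1^\perp$.
- $N$: total number of channel uses.
- $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$: operator, Frobenius and trace norms. Vectors carry the Euclidean norm.
- $A^{(i)}$: the operator $A$ acting on the $i$th tensor factor.

We write $\log$ for the base-two logarithm. Implied constants are universal unless stated otherwise.

## 3 Main Results

A protocol consists of *rounds*. In each round the learner prepares a state on $n+m$ qubits and applies $\Lambda_\theta\otimes\mathrm{id}$ some number $k\ge1$ of times. Arbitrary known channels on these qubits may be inserted between uses. The round ends with a POVM, and only its outcome is kept.

Each round, including its length, may depend on earlier outcomes and on recorded random bits. At most $N$ uses are made in total. This includes the independent one-measurement-per-state protocols of [1].

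**Definition 1 (Cost).** Let $R_N(\mathcal U,m)$ be the infimum of $\sup_\theta\mathbb E_\theta\|\hat\theta-\theta\|^2$ over these protocols. Set
$$C(\mathcal U,m)=\liminf_{N\to\infty}N R_N(\mathcal U,m),\qquad C^*(r,n,m)=\inf_{|\mathcal U|=r}C(\mathcal U,m).$$

Our upper bounds average independent unbiased estimates, so they also hold with $\limsup$.

### 3.1 Fisher Information in the Environment

Fix a dictionary and a point $\theta$ with all $\theta_a\ge1/(2r)$. Dilate the channel by the isometry
$$V=\sum_a\sqrt{\theta_a}\,U_a\otimes|a\rangle .$$
Let $\Pi$ project onto the span in $\mathbb C^r$ of the $D^2$ vectors $(\langle i|\otimes I)V|j\rangle$. Then $V=(I\otimes\Pi)V$ and $\operatorname{Tr}\Pi\le\min\{r,D^2\}$.

Define a unital completely positive map $\Gamma$ and a density matrix $J$ by
$$\Gamma(A)=V^\dagger(I\otimes A)V,\qquad \operatorname{Tr}(JA)=\operatorname{Tr}\Gamma(A)/D .$$
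In particular,
$$\|\Gamma(A)\|\le D\operatorname{Tr}(JA)\qquad\text{for }A\ge0.\tag{3}$$
For $v\in\mathbb R^r$ put $G_v=\Pi\operatorname{diag}(v_a/\theta_a)\Pi$. We have $\Gamma(\Pi A\Pi)=\Gamma(A)$ and $\Gamma(|a\rangle\langle a|)=\theta_aI$. Hence, for the coordinate vectors $e_a$,
$$\Gamma(G_v)=\Big(\sum_av_a\Big)I,\qquad\|G_{e_a}\|_F=\frac{\Pi_{aa}}{\theta_a},\qquad\Gamma(G_{e_a}^2)=\frac{\Pi_{aa}}{\theta_a}I.\tag{4}$$
These objects are continuous in $\theta$, because the range of $\Pi$ is the image of a fixed subspace under $\operatorname{diag}(\sqrt{\theta_a})$.

Now fix a round with $k$ uses and POVM $\{E_x\}$. We use discrete notation. For a continuous POVM, take densities with respect to its trace measure. Replace each use by $V$ and retain the $k$ environments. Let $\Phi$ be their joint state, and let $\Phi^x$ be their state conditioned on an outcome $x$ of probability $p(x)>0$. Put $w_x=\operatorname{Tr}(E_x)/p(x)$. Since $E_x\le\operatorname{Tr}(E_x)I$,
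$$\mathbb E\,\Phi^x=\Phi,\qquad\Phi^x\le w_x\Phi,\qquad w_x\ge1,\qquad\mathbb E\,w_x\le d.\tag{5}$$

Let $S^x$ be the sum of the $k$ single-environment marginals of $\Phi^x$. It is positive, has trace $k$, and is supported on the range of $\Pi$. The diagonal of $\Phi^x$ is the posterior law of the applied labels $a_1,\dots,a_k$. Differentiating $p(x)=\sum\theta_{a_1}\cdots\theta_{a_k}p(x|a_1,\dots,a_k)$ gives
$$\partial_v\ln p(x)=\mathbb E\Big[\sum_i\frac{v_{a_i}}{\theta_{a_i}}\,\Big|\,x\Big]=\operatorname{Tr}(G_vS^x).\tag{6}$$
Thus the Fisher information restricted to a subspace $W\subseteq\mathbf 1^\perp$ has trace
$$\operatorname{Tr}I_W=\mathbb E\max_{v\in W,\ \|v\|=1}\big(\operatorname{Tr}G_vS^x\big)^2.\tag{7}$$

The environments are generally entangled with one another. In place of independence we use the order in which they are created. Let $\Psi_i$ be the state of the register and the first $i-1$ environments just before use $i$. Later operations preserve the trace and leave old environments untouched. So, for any operator $M$ on the first $i-1$ environments,
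$$\operatorname{Tr}\big[\Phi\,(M\otimes A^{(i)})\big]=\operatorname{Tr}\big[\Psi_i\,(M\otimes\Gamma(A))\big].\tag{8}$$
Removing the last environment repeatedly yields
$$\operatorname{Tr}(\Phi A^{\otimes k})\le\|\Gamma(A)\|^k\qquad\text{for }A\ge0.\tag{9}$$

### 3.2 Sample Complexity Lower Bound

We first record the bounds that lead to terms linear in $r$. The one involving $d$ is a routine sharpening of [1, Theorem 1] by a factor of $k$. The one involving $D^2$ is similar to right-logarithmic-derivative bounds for channels [12].

**Lemma 1.** Every round with $k$ uses satisfies $\operatorname{Tr}I_{\mathbf 1^\perp}\le2kr\min\{r,D^2,d\}$.

*Proof.* For $v\perp\mathbf 1$ we have $\Gamma(G_v)=0$. By (8), the cross terms therefore vanish in
$$\mathbb E(\operatorname{Tr}G_vS^x)^2\le\operatorname{Tr}\Phi\Big(\sum_iG_v^{(i)}\Big)^2=\sum_i\operatorname{Tr}\Phi\,(G_v^2)^{(i)}.$$
The sum of $G_v^2$ over an orthonormal basis of $\mathbf 1^\perp$ is at most $\sum_aG_{e_a}^2$. By (4) and (8), the Fisher trace is at most $k\sum_a\Pi_{aa}/\theta_a\le2kr\min\{r,D^2\}$.

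For a unit vector $v\perp\mathbf 1$, the variable $\sum_iv_{a_i}/\theta_{a_i}$ has second moment $k\sum_av_a^2/\theta_a\le2kr$. The posterior is at most $w_x$ times the prior, so the square of (6) is at most $2krw_x$. Now use (5) and (7). ∎

For the quadratic term, we find many directions that are small in two senses at once. Call a Hermitian operator $G$ *admissible* if
$$\Gamma(G)=0,\qquad\|G\|_F\le1,\qquad\operatorname{Tr}(JG^2)\le D^{-2}.$$

**Lemma 2.** Let $r\ge8$. There are a subspace $W\subseteq\mathbf 1^\perp$ of dimension at least $r/8$ and a neighbourhood of $u$ on which $G_v/(4D^2)$ is admissible for every unit $v\in W$. Both depend only on the dictionary.

*Proof.* Consider the positive semidefinite quadratic form
$$q(v)=D^{-4}\|G_v\|_F^2+D^{-2}\operatorname{Tr}(JG_v^2).$$
At $\theta=u$, equation (4) gives $q(e_a)=\mu_a^2+\mu_a$, where $\mu_a=r\Pi_{aa}/D^2$ has average at most one. Thus $r'\ge r/2$ labels have $\mu_a\le2$.

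On the span of these coordinates, $q$ has trace at most $6r'$. At least $r'/2$ of its eigenvalues there are at most $12$. Intersect the span of their eigenvectors with $\mathbf 1^\perp$ to obtain $W$, of dimension at least $r/4-1\ge r/8$. By continuity, $q\le16$ on the unit sphere of $W$ for all $\theta$ near $u$. ∎

Next we show that conditioning on the outcome rarely puts many environments into the same state, except in directions where $J$ is large. The comparison with symmetric projectors below is used for independent copies by Nayak and Zhou [11]. To handle sequential uses we add a bound on swaps, whose Cauchy–Schwarz step resembles the treatment of crossing terms in [13].

**Lemma 3.** If a projector $T$ satisfies $\|TJT\|\le\delta/D$, then
$$\mathbb E\|TS^xT\|^2=O(k+k^2\delta^2).$$

*Proof.* Let $F=(T\otimes T)\,\mathrm{SWAP}$. We first show that
$$\|(\mathrm{id}\otimes\Gamma)(F)\|\le\delta.\tag{10}$$
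This operator is Hermitian and supported on $\operatorname{ran}T\otimes\mathbb C^D$. Take a unit vector there, with Schmidt decomposition $\sum_\alpha\sqrt{s_\alpha}\,\phi_\alpha\otimes\psi_\alpha$. Put $K_\alpha=(I\otimes\langle\phi_\alpha|)V$, so that $\|K_\alpha\|_F^2=D\langle\phi_\alpha|J|\phi_\alpha\rangle\le\delta$. The expectation in this vector has modulus
$$\Big|\sum_{\alpha,\beta}\sqrt{s_\alpha s_\beta}\,\langle K_\beta\psi_\alpha,K_\alpha\psi_\beta\rangle\Big|\le\sum_{\alpha,\beta}s_\alpha\|K_\alpha\psi_\beta\|^2\le\delta .$$
This proves (10).

For a set $A$ of environments, let $Q_A$ project them onto $\operatorname{Sym}^{|A|}(\operatorname{ran}T)$. If $|A|=l$ and $i$ comes after every member of $A$, then
$$Q_{A\cup\{i\}}=\frac1{l+1}\,Q_A\Big(T^{(i)}+\sum_{i'\in A}F^{(i',i)}\Big)Q_A.$$
Apply (8), and then apply (10) in the positive operator $Q_A\Psi_iQ_A$. This gives
$$\operatorname{Tr}\Phi Q_{A\cup\{i\}}\le\frac{1+l\delta}{l+1}\operatorname{Tr}\Phi Q_A.$$
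Set $j=\lceil30(\sqrt k+k\delta)\rceil$ and $Q=\sum_{|A|=j}Q_A$, with $Q=0$ if $j>k$. By induction,
$$\operatorname{Tr}\Phi Q\le\binom kj\frac{(1+j\delta)^j}{j!}\le\Big(\frac{e^2k(1+j\delta)}{j^2}\Big)^j\le2^{-j}.$$

For a unit vector $\phi\in\operatorname{ran}T$, let $N_\phi=\sum_i|\phi\rangle\langle\phi|^{(i)}$. Since $\phi^{\otimes j}$ is symmetric, $\binom{N_\phi}j\le Q$. The spectrum of $N_\phi$ lies in $\{0,\dots,k\}$, so
$$N_\phi^2\le j^2I+k^2\binom{N_\phi}j\le j^2I+k^2Q.$$
Consequently $\langle\phi|S^x|\phi\rangle^2\le j^2+k^2\operatorname{Tr}\Phi^xQ$. Maximizing over $\phi$ and averaging gives $\mathbb E\|TS^xT\|^2\le j^2+k^22^{-j}$. This is $O(j^2)$ because $k\le j^2$. ∎

We can now prove the central estimate. Lemma 3 controls the large eigenvalues of an admissible operator. The small ones are controlled by the size of the register, following the approach of Barnes, Han and Özgür to classical estimation under communication constraints [14].

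**Lemma 4.** If $m\le\sqrt D$, every round with $k$ uses satisfies
$$\mathbb E\max_{G\ \mathrm{admissible}}(\operatorname{Tr}GS^x)^2=O(k\sqrt t).$$

*Proof.* For Hermitian $B$ and $\lambda>0$, Jensen's inequality, (5) and (9) give
$$e^{\lambda\operatorname{Tr}BS^x}\le\operatorname{Tr}\Phi^x(e^{\lambda B})^{\otimes k}\le w_x\|\Gamma(e^{\lambda B})\|^k.$$
Using $e^y\le1+y+\frac12y^2e^{|y|}$ and taking logarithms,
$$\operatorname{Tr}BS^x\le\frac{\ln w_x}\lambda+k\|\Gamma(B)\|+\frac{k\lambda}2e^{\lambda\|B\|}\|\Gamma(B^2)\|.\tag{11}$$
This holds for every pair $(B,x)$, so $B$ may depend on $x$. The admissible set is closed under negation, so it suffices to bound $\operatorname{Tr}GS^x$ from above.

*Long rounds: $k\ge D$.* Take $B=G$ and $\lambda=\sqrt{D/k}\le1$. By (3), $\|\Gamma(G^2)\|\le1/D$, and hence
$$\operatorname{Tr}GS^x\le2\sqrt{k/D}\,(1+\ln w_x).$$
The function $(1+\ln w)^2$ is increasing and concave for $w\ge1$. The required expectation is therefore at most $4k(1+\ln d)^2/D$. This is $O(k)$, since $\ln d\le n+\sqrt D$.

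*Short rounds: $k<D$.* Put
$$\eta=t^{-1/4},\qquad\delta=\frac2{\eta^2D}.$$
Since $t\le2\sqrt D$,
$$\sqrt k\,\delta\le3D^{-1/4}.\tag{12}$$
Let $T$ be the spectral projector of $J$ for eigenvalues at most $\delta/D$. It depends on neither $G$ nor $x$. From $I-T\le(D/\delta)J$ we get $\|(I-T)G\|_F^2\le\eta^2/2$. The two terms in $G-TGT=(I-T)G+TG(I-T)$ are Frobenius-orthogonal, so $\|G-TGT\|_F\le\eta$.

Let $H$ be the part of $TGT$ with eigenvalues of modulus greater than $\eta$, and let $B=G-H$. Then
$$H=THT,\qquad\|H\|_F\le1,\qquad\|H\|_1\le1/\eta,\qquad\|B\|\le2\eta.$$
Using $\Gamma(G)=0$, inequality (3) and $B^2\le2G^2+2H^2$, we also have
$$\|\Gamma(B)\|\le\|\Gamma(|H|)\|\le\frac\delta\eta,\qquad\|\Gamma(B^2)\|\le\frac2D+2\delta\le3\delta.$$
Choose $\lambda=\ln D/(16\eta)$ in (11). Then
$$\operatorname{Tr}BS^x\le16\eta\frac{\ln w_x}{\ln D}+\frac{k\delta}\eta\big(1+D^{1/8}\ln D\big).$$
By (12), the last term is $O(\sqrt k/\eta)$.

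We also have the trivial bound $\operatorname{Tr}BS^x\le2\eta k$. Combine the two using $\min\{a+c,b\}\le\sqrt{ab}+c$ for nonnegative $a,b,c$, and add $\operatorname{Tr}HS^x\le\|TS^xT\|/\eta$. Uniformly over admissible $G$,
$$\operatorname{Tr}GS^x\le\frac{\|TS^xT\|}\eta+\eta\sqrt{\frac{32k\ln w_x}{\ln D}}+O\Big(\frac{\sqrt k}\eta\Big).$$
Lemma 3 and (12) give $\mathbb E\|TS^xT\|^2=O(k)$. By (5), $\mathbb E\ln w_x\le t\ln D$. Squaring and averaging yields $O(k\eta^{-2}+kt\eta^2)=O(k\sqrt t)$. ∎

It remains to convert these bounds into sample complexity.

**Theorem 1.** Every dictionary of rank $r\ge2$ satisfies
$$C(\mathcal U,m)\ge\frac18\max\Big\{1,\frac r{2^{n+m}},\frac r{4^n}\Big\}.$$
If $m\le2^{n/2}$, it also satisfies
$$C(\mathcal U,m)=\Omega\Big(\frac{r^2}{16^n\sqrt{1+m/n}}\Big).$$

*Proof.* Suppose that $\operatorname{Tr}I_W\le kf$ for every round of every length $k$, throughout a fixed neighbourhood of $u$. The score of a round has mean zero conditional on the history. Scores of different rounds are therefore orthogonal, and the full transcript has Fisher trace at most $Nf$ on $W$. Its likelihood is a polynomial in $\theta$ of degree at most $N$ with nonnegative coefficients, so the model is regular near $u$.

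Fix a smooth prior on $u+W$, compactly supported in this neighbourhood, with finite Fisher trace $I_0$. The multivariate van Trees inequality [15] bounds the Bayes mean-square error of every estimator below by
$$\frac{(\dim W)^2}{Nf+I_0}.$$
The prior does not depend on the protocol, so $C(\mathcal U,m)\ge(\dim W)^2/f$.

For the first claim, take $W=\mathbf 1^\perp$ and use Lemma 1 with $r-1\ge r/2$. For the second, take $W$ from Lemma 2. Equation (7) and Lemma 4 then give $f=O(D^4\sqrt t)$. If $r<8$, the second claim follows from the first. ∎

### 3.3 Learning Controlled-Pauli Channels

Let $n\ge2$ and $2\le r\le16^{n-1}$. We use one system qubit as a control and the other $\nu=n-1$ as targets. The idea is to apply different Pauli operators in the two branches of the control. Interference between the branches then carries information about the pair, and there are up to $16^\nu$ pairs.

**Definition 2 (The dictionary $\mathcal U_{r,n}$).** Put $b=\max\{\nu,\lceil\log r\rceil\}$. Give each target a type in $\{1,2,3,4\}$, so that the types sum to $b$ and differ by at most one. A target of type $i$ carries $i$ label bits, which specify two operators:

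| Type | Label bits | Control $0$ | Control $1$ |
|---|---|---|---|
| 1 | $x$ | $X^x$ | $X^x$ |
| 2 | $x,z$ | $X^xZ^z$ | $X^xZ^z$ |
| 3 | $x,z,z'$ | $X^xZ^z$ | $X^xZ^{z'}$ |
| 4 | $x,z,x',z'$ | $X^xZ^z$ | $X^{x'}Z^{z'}$ |

For a full label $a\in\{0,1\}^b$, let $P_a$ and $P_a'$ be the tensor products from the last two columns, and set
$$U_a=|0\rangle\langle0|\otimes P_a+|1\rangle\langle1|\otimes P_a'.$$
The dictionary consists of any $r$ of these Clifford unitaries. The remaining labels have weight zero.

Let $n_i$ be the number of targets of type $i$, and put
$$L=2^{n_3}4^{n_4},\qquad\kappa=2^{\max\{n_2-m,0\}}.$$
For type 2 we combine Bell measurements with a stabilizer covering, as in [2, 3]. We use the fact that the $\kappa^2$ Pauli labels on $\log\kappa$ qubits are covered by $\kappa+1$ maximal commuting subspaces of size $\kappa$, any two of which meet only in zero [16].

**Algorithm 1 (Controlled-Pauli estimator).** Perform steps 1–3 simultaneously on one channel use. A factor belonging to an empty group of targets is $1$.

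1. Prepare each type 1 target in $|0\rangle$ and measure it in the computational basis. Prepare Bell pairs between $\min\{m,n_2\}$ type 2 targets and ancillas, and measure them in the Bell basis. Let $f_1$ be the indicator vector of the label bits so obtained.

2. On the other type 2 targets, choose one of the $\kappa+1$ subspaces $A$ uniformly. Prepare a joint eigenstate and measure its stabilizers after the channel. This reveals the coset of $A$ containing the Pauli label. Let $f_2$ equal $1$ on that coset and $-1/\kappa$ elsewhere.

3. On the control and the targets of types 3 and 4, draw independent uniform strings $y,y'\in\mathbb F_2^{n_3+n_4}$. Also draw a uniform string $h$ supported on the type 4 positions. Prepare $(|0,y\rangle+|1,y'\rangle)/\sqrt2$, and after the channel measure in the basis
$$\frac{|0,y+g\rangle+\sigma|1,y'+g+h\rangle}{\sqrt2},\qquad g\in\mathbb F_2^{n_3+n_4},\quad\sigma=\pm1.$$
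On outcome $(g,\sigma)$, set
$$f_3(\alpha,\beta,\alpha',\beta')=2^{n_4}\sigma(-1)^{\beta\cdot y+\beta'\cdot y'}\,\mathbb 1[\alpha=g,\ \alpha'=g+h].$$

4. Repeat independently $N$ times. Return the average of $f_1\otimes f_2\otimes f_3$, restricted to the $r$ retained labels.

**Theorem 2.** For every $m\ge0$, $N\ge1$ and $\theta$, Algorithm 1 is unbiased and satisfies
$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{128}N\max\Big\{1,\frac r{2^{n+m}},\frac{r^2}{16^n}\Big\}.$$

*Proof.* Condition on the applied label $a$. The unitary factors over the three groups of qubits, so $f_1,f_2,f_3$ are independent. We show that the mean of each is the indicator of its part of $a$. For $f_1$ this holds deterministically.

The vector $f_2$ equals $1$ at the true label. Any other label lies in the observed coset with probability $1/(\kappa+1)$, so its entry has mean zero. Also
$$\|f_2\|^2=\kappa+\frac{\kappa^2-\kappa}{\kappa^2}\le2\kappa.$$

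In step 3, write the true label as strings $(x,z,x',z')$, with $x+x'$ supported on the type 4 positions. The output is
$$\frac{(-1)^{z\cdot y}|0,y+x\rangle+(-1)^{z'\cdot y'}|1,y'+x'\rangle}{\sqrt2}.$$
With probability $2^{-n_4}$ we have $h=x+x'$. The outcome is then certainly $g=x$ and $\sigma=(-1)^{z\cdot y+z'\cdot y'}$. For any other $h$, the two terms correspond to different values of $g$, so $\sigma$ is uniform given $y,y',h,g$ and contributes zero to the mean. Hence
$$\mathbb Ef_3(\alpha,\beta,\alpha',\beta')=\mathbb 1[\alpha=x,\ \alpha'=x']\;\mathbb E_{y,y'}(-1)^{(\beta+z)\cdot y+(\beta'+z')\cdot y'},$$
which is the required indicator. Moreover, $\|f_3\|^2=4^{n_4}4^{n_3+n_4}=L^2$.

Averaging over $a$ proves unbiasedness and bounds the mean-square error by $2\kappa L^2/N$. There are three cases.

- If $b\le2\nu$, then $n_2=b-\nu$ and $L=1$.
- If $2\nu\le b\le3\nu$, then $n_2=3\nu-b$ and $L=2^{b-2\nu}$.
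- If $b\ge3\nu$, then $n_2=0$ and $L=2^{b-2\nu}$.

In each case $\kappa L^2=\max\{1,2^{b-\nu-m},4^{b-2\nu}\}$. This equals $1$ if $b=\nu$. Otherwise $2^b<2r$, and substitution gives the claim. ∎

The same dictionary can exploit much larger ancillas. We use the debiased Keyl estimator of Pelecanos, Spilecki and Wright [17, Theorems 1.3 and 1.4]. From $j$ copies of a state $\rho$ in dimension $\Delta$, it returns an unbiased Hermitian estimate. Tracing their second-moment formula against the swap gives
$$\mathbb E\|\hat\rho-\rho\|_F^2\le\frac{2\Delta}j+\frac{\Delta^2\,\mathbb E\ell}{j^2},\tag{13}$$
where $\ell$ is the number of rows obtained in weak Schur sampling. It has the law of the length of the longest strictly decreasing subsequence of $j$ independent identically distributed letters (see [18]). Thus $\Pr(\ell\ge i)\le\binom ji/i!$ and $\mathbb E\ell=O(\sqrt j)$.

**Theorem 3.** If $4^{n-1}<r\le16^{n-1}$ and $m\ge n$, then
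$$C(\mathcal U_{r,n},m)=O\Big(\frac r{4^n}\Big(1+\sqrt{\frac rt}\Big)\Big).$$

*Proof.* Prepare the control in $|+\rangle$ and maximally entangle the targets with $\nu$ reference qubits. Label $a$ produces $(|0,P_a\rangle+|1,P_a'\rangle)/\sqrt2$, where $|P\rangle$ denotes the Bell basis vector created by $P=X^xZ^z$.

The Pauli labels of $P_a$ and $P_a'$ differ by an element of a fixed subspace of size $L$. The output is therefore block diagonal, $\rho=\bigoplus_\beta\pi_\beta\rho_\beta$, with $s=4^\nu/L$ blocks of dimension $2L$. Furthermore,
$$\theta_a=2\langle0,P_a|\rho|1,P_a'\rangle.\tag{14}$$

Using swaps between channel uses, prepare $\tau=\lfloor t/2\rfloor$ copies of $\rho$ in the register. The final measurement first finds the block of each copy. It then applies the estimator (13) to the $\tau_\beta$ copies found in each occupied block $\beta$.

The matrix $\hat\rho=\bigoplus_\beta(\tau_\beta/\tau)\hat\rho_\beta$ is unbiased. Decomposing its variance according to the multinomial counts gives
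$$\tau\,\mathbb E\|\hat\rho-\rho\|_F^2\le1+\frac1\tau\,\mathbb E\sum_\beta O\big(L\tau_\beta+L^2\sqrt{\tau_\beta}\big)=O\big(L+L^2\sqrt{s/\tau}\big),$$
where we used $\sum_\beta\sqrt{\tau_\beta}\le\sqrt{s\tau}$. Estimate $\theta$ by the real part of (14) with $\hat\rho$ in place of $\rho$, and average over rounds. The claim follows from $L\le8r/4^n$, $sL^2=2^b<2r$ and $\tau\ge t/4$. ∎

Combining the upper and lower bounds answers our question.

**Theorem 4.** Let $n\ge2$ and $2\le r\le16^{n-1}$. In each case below, both $C^*(r,n,m)$ and $C(\mathcal U_{r,n},m)$ have the stated order.

1. If $m\le Kn$, the order is $\max\{1,\ r/2^{n+m},\ r^2/16^n\}$, with constants depending only on $K$.
2. If $r=16^{n-1}$ and $m\le2^{n/2}$, the order is $r/\sqrt{1+m/n}$.
3. If $m\ge nr$, the order is $\max\{1,\ r/4^n\}$.

*Proof.* The lower bounds follow from Theorem 1. In case 1, its condition $m\le2^{n/2}$ can fail only when $n$ is bounded in terms of $K$, and then $C^*\ge1/8$ suffices.

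Theorem 2 gives the upper bound in case 1, in case 2 when $m<n$, and in case 3 when $r\le4^{n-1}$. Theorem 3 gives the remaining upper bounds. ∎

## 4 Conclusions

We determined the least sample complexity of a rank-$r$ mixed unitary model with $O(n)$ ancilla qubits, at all ranks up to a constant fraction of the identifiability limit. A single Clifford dictionary is optimal for all these ancilla sizes, and also when ancillas are unlimited.

*Practical directions.* The optimal protocol with $O(n)$ ancillas needs only stabilizer inputs, Clifford measurements and one channel use per round. Without any ancilla, it extends the rate $r/2^n$ to models with $8^n$ terms. The unitaries in these models describe Pauli errors that depend coherently on another qubit.

*Theoretical directions.* We have not determined $C^*$ throughout the range $n\ll m\ll nr$. For $m\le2^{n/2}$, Theorems 1 and 2 differ by at most $O(\sqrt{1+m/n})$, and Theorem 3 closes this gap at the highest rank. For $4^n\le r\ll16^n$, the bound of Theorem 3 improves on that of Theorem 2 only when $m$ exceeds about $n16^n/r$. Whether every dictionary has such a long plateau is open.

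*Outlook.* The linear term in (2) comes from the size of the measured register, and each ancilla qubit halves it. The quadratic term comes from incompatibility between measurements, and is far more expensive to reduce. Within the range of Theorem 1, reducing it by a large factor $g$ takes $\Omega(ng^2)$ ancilla qubits, however many channel uses are concatenated.
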